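# Beyond the Cramér–Rao Bound for Equivariant ICA With Proportionally Many Sources: An Explicit Limit and Its Attainment at Small Ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Cramér–Rao bound (CRB) gives the best accuracy of linear independent component analysis (ICA) when the number of sources $d$ is fixed and the sample size $N$ grows. This paper derives a replacement for the regime $d/N\to\gamma\in(0,1)$. The sources are assumed to share a symmetric non-Gaussian density with a regular score function and at most exponential tails. For every $\gamma$, an explicit lower bound on the separation error of all equivariant estimators is proved. It is determined by one scalar equation. For sources with at most Gaussian tails and $\gamma$ below a constant depending on the density, an estimator that knows the density attains the bound, which is then the exact optimal error. This estimator starts with an exhaustive search. The bound shows that the signal-to-interference ratio predicted by the CRB is too high by at least the factor $1/(1-\gamma)$, and that equivariant separation fails completely for $\gamma$ near one.**

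***Index Terms*—Blind source separation, Cramér–Rao bound, independent component analysis (ICA), random matrices.**

## I. Introduction

Independent component analysis recovers independent signals from linear mixtures with unknown coefficients [1]. A basic question is how accurately this can be done from a given number of samples.

For a fixed number of sources the answer is known. Tichavský, Koldovský, and Oja [2] computed the asymptotic error of FastICA [3] and compared it with the CRB. For $d$ sources with common Fisher information $\kappa$, their bound corresponds to the signal-to-interference ratio (SIR)

$$\mathrm{SIR}_{\rm CRB}=\frac{N}{d-1}\,\frac{\kappa^2-1}{\kappa}.\tag{1}$$

Efficient estimators followed in [4] and [5].

By (1), the accuracy is governed by $N/d$. A large system working at a prescribed SIR therefore has $N$ proportional to $d$. The efficiency theory does not cover this case, in which $d^2$ parameters are fitted to a constant multiple of $d^2$ numbers. Auddy and Yuan [6] proved that the optimal squared error has order $d/N$, with unspecified constants. In linear regression, the classical efficiency formulas are known to change in the proportional regime [7].

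ICA in this regime is a matrix factorization problem of extensive rank. Statistical physics has produced predictions for such problems [8], and later corrections to them [9]. Denoising of rotationally invariant matrices is well understood [10], [11], but independent non-Gaussian entries destroy the invariance. A survey and conjectures for that case are given in [12].

The present paper proves an explicit bound for all equivariant estimators and all $\gamma\in(0,1)$, for identically distributed symmetric sources with a regular score. It also proves that the bound is exact for small $\gamma$ and at most Gaussian tails. The bound places no restriction on the form or computing time of the estimator.

Several ideas come from earlier work. Bounding an error by means of variables orthogonal to all functions of the data is the principle of Weinstein and Weiss [13]. The scalar equation and the attaining iteration have the form used in expectation consistent inference and orthogonal message passing [14]–[16]. The function $\xi$ below is the shrinkage rule of [10], [11]. Lemma 1 is a Gaussian equivalence statement in the spirit of [17], and its proof uses the second-order Poincaré method [18]. The main new step is to construct enough orthogonal variables to make the bound sharp.

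Section II describes the model and the error measure. Section III states the results, Section IV discusses them, and Section V concludes. The main proofs are in the Appendixes.

## II. Data Model and Performance Measure

### A. Model

The data are $X=AS$, where $A$ is an unknown nonsingular $d\times d$ matrix. The $d\times N$ matrix $S$ has independent entries with density $f$ and score $\psi=-f'/f$. Throughout, $d/N\to\gamma\in(0,1)$, and it is assumed that:

1) $f$ is even, positive, and non-Gaussian, with unit variance;
2) $\psi$ is smooth, each of its derivatives of order at least one is bounded, and $\liminf_{x\to\infty}\psi(x)>0$.

Let $s$ have density $f$. Then $\kappa=\mathrm E\psi^2(s)\in(1,\infty)$. Examples are the logistic law and any nonconstant bounded symmetric variable plus independent Gaussian noise.

### B. Equivariant Estimators

An estimator $\hat W$ of the demixing matrix is *equivariant* [19] if its output $\hat WX$, up to the order and scale of the rows, is unchanged when $X$ is multiplied on the left by a nonsingular matrix. Equivalently, the output depends on the data only through

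$$P=X^T(XX^T)^{-1}X=S^T(SS^T)^{-1}S.$$

The estimator may be randomized and may use $f$ and $\gamma$. FastICA and maximum likelihood belong to this class.

### C. Measure of the Separation Quality

The gain matrix is $G=\hat WA$. Its error is the squared minimum distance index [20], normalized as

$$\mathrm{err}(G)=\frac1d\min_\Pi\|\Pi G-I\|_F^2,$$

where $\Pi$ has at most one nonzero entry in each row and column. This is the average of $1/(1+\mathrm{SIR}_i)$ under the best pairing of outputs with sources, where $\mathrm{SIR}_i=G_{ii}^2/\sum_{j\ne i}G_{ij}^2$. The value one means that nothing has been separated.

## III. Analysis

### A. A Scalar Channel

Let $m_{\rm s}(\rho)$ be the minimum mean square error of estimating $s$ from $\sqrt\rho\,s+z$, where $z$ is independent standard Gaussian. Put

$$\Lambda(\rho)=\frac1{m_{\rm s}(\rho)}-\rho-1.$$

If $v$ is the posterior variance, then $m_{\rm s}'=-\mathrm Ev^2$ [21], so

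$$\Lambda'(\rho)=\mathrm{var}(v)/(\mathrm Ev)^2\ge0.\tag{2}$$

If $\mathcal I(\tau)$ is the Fisher information of $s+\sqrt\tau z$ and $\tau=1/\rho$, Brown's identity gives

$$\rho\,m_{\rm s}(\rho)=1-\tau\mathcal I(\tau),\qquad 1+\Lambda(\rho)=\frac{\mathcal I(\tau)}{1-\tau\mathcal I(\tau)}.\tag{3}$$

Thus $\Lambda$ increases from $0$ to $\kappa-1$.

### B. A Matrix Channel

For $\lambda>0$ write $k=1+\lambda$ and $\sigma^2=\gamma/\lambda$. Let $\nu$ be the symmetric law of $\pm\sqrt y$, where $y$ has the Marchenko–Pastur law with ratio $\gamma$. Let $\mu_\lambda$ be the free convolution of $\nu$ with the semicircle law of variance $\sigma^2$. It has a bounded continuous density $p$ and Hilbert transform $H(x)=\mathrm{p.v.}\int(x-y)^{-1}d\mu_\lambda(y)$ [22]. Define

$$\xi(x)=x-2\sigma^2H(x),\qquad \zeta(x)=x-2k\sigma^2H(x).$$

These functions are algebraic. Wherever $p(x)>0$, $\zeta(x)$ is the only real root of the cubic

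$$\lambda(\zeta+kx)\left[k(1-\gamma)-\lambda x\zeta-\zeta^2\right]=\gamma k\zeta,\tag{4}$$

and the other roots have imaginary parts $\pm\pi k\sigma^2p(x)$ (see Appendix B). Put

$$m_{\rm m}(\lambda)=1-\int\xi^2d\mu_\lambda,\qquad R(\lambda)=\frac1{m_{\rm m}(\lambda)}-\lambda-1,$$

$$L(\lambda)=\int\frac{\gamma k}{\gamma k+\lambda\zeta(x)\,[\zeta(x)+kx]}\,d\mu_\lambda(x).\tag{5}$$

These functions extend continuously by $m_{\rm m}(0)=L(0)=1$ and $R(0)=0$.

### C. The Bound

Let $\lambda_*\in[0,\kappa-1]$ be the largest solution of $\lambda=\Lambda(R(\lambda))$. With $\rho=R(\lambda)$, this equation reads

$$m_{\rm s}(\rho)=m_{\rm m}(\lambda)=\frac1{1+\lambda+\rho}.\tag{6}$$

*Theorem 1:* Under assumptions 1) and 2), for every $\gamma\in(0,1)$ and every sequence of equivariant estimators,

$$\liminf_{N\to\infty}\mathrm E\,\mathrm{err}(G)\ge L(\lambda_*).$$

*Proof:* See Appendix C.

### D. Attainment

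*Theorem 2:* Assume in addition that $\mathrm Ee^{cs^2}<\infty$ for some $c>0$. There is $\gamma_0(f)>0$ such that, for every $\gamma\in(0,\gamma_0)$, a sequence of equivariant estimators using $f$ and $\gamma$ satisfies

$$\lim_{N\to\infty}\mathrm E\,\mathrm{err}(G)=L(\lambda_*).$$

*Proof:* See Appendix D.

To describe the estimator, let $g(F)$ denote entrywise application of $g$ to a $d\times N$ matrix $F$. For odd $h$, let $h[F]$ be obtained by applying $h$ to the singular values of $F/\sqrt N$ and multiplying the result by $\sqrt N$.

A search among the fixed points of a one-unit iteration of FastICA type gives a matrix $U_0$ and a constant $\lambda_0$. Then iterate

$$\rho_j=R(\lambda_j),\qquad r_j=\frac1{\rho_j}\left(\frac{\xi[U_jP]}{m_{\rm m}(\lambda_j)}-\lambda_jU_j\right),\tag{7}$$

$$\lambda_{j+1}=\Lambda(\rho_j),\qquad U_{j+1}=\frac1{\lambda_{j+1}}\left(\frac{\eta_j(r_j)}{m_{\rm s}(\rho_j)}-\rho_jr_j\right).\tag{8}$$

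Here $\xi$ is taken at $\lambda_j$, and $\eta_j(r)=\mathrm E[s\mid s+z/\sqrt{\rho_j}=r]$. After $n$ steps the output is $h_{\lambda_n}[U_nP]$, where

$$h_\lambda(x)=\frac{(1-\gamma)\zeta(x)}{k(1-\gamma)-\lambda x\zeta(x)}.$$

The number of steps needed for a given tolerance does not grow with $N$.

## IV. Discussion

### A. Comparison With the CRB

Put $\mathrm{SIR}_*=1/L(\lambda_*)-1$ and $k_*=1+\lambda_*$.

*Corollary 1:* Under assumptions 1) and 2), the following hold.

1) For every $\gamma\in(0,1)$,
$$\mathrm{SIR}_*\le\frac{1-\gamma}{\gamma}\,\frac{k_*^2-1}{k_*}\le\frac{1-\gamma}{\gamma}\,\frac{\kappa^2-1}{\kappa}.\tag{9}$$
2) As $\gamma\to0$, $\gamma\,\mathrm{SIR}_*\to(\kappa^2-1)/\kappa$.
3) There is $\gamma_1(f)<1$ such that $L(\lambda_*)=1$ for $\gamma>\gamma_1$.

*Proof:* See Appendix E.

The CRB is thus the first-order term of the new bound. Inequality (9) displays two losses. The sample size is reduced from $N$ to $N-d$, and the Fisher information from $\kappa$ to $k_*$. For $\gamma>\gamma_1$, every equivariant estimator fails, although (1) still predicts a positive SIR.

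### B. Distributions With Finite Support

The CRB gives no information for uniform sources [2, Sec. V-C]. Take $s=\sqrt{1-\epsilon}\,u+\sqrt\epsilon\,z$, with $u$ uniform of unit variance and $0<\epsilon\le1/2$. Then (1) diverges as $\epsilon\to0$, but $\mathrm{SIR}_*$ does not.

Indeed, $\mathcal I(\tau)\le C/\sqrt\tau$ uniformly in $\epsilon$. At a positive solution of (6), relations (3) and (15) give $\tau\mathcal I(\tau)=km_{\rm m}\ge\gamma$. Hence $\rho\le C^2/\gamma^2$, and (3) gives $k_*\le1+\Lambda(4C^2/\gamma^2)\le4C^2/\gamma$. By (9), $\mathrm{SIR}_*\le4C^2/\gamma^2$ for every such $\epsilon$.

## V. Conclusion

For identically distributed symmetric sources with a regular score, this paper has derived 1) a bound on the error of all equivariant estimators at every ratio $d/N\to\gamma<1$, and 2) an estimator attaining it when $\gamma<\gamma_0(f)$ and the tails are at most Gaussian.

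Attainment is not claimed for larger $\gamma$, where a smaller solution of (6) may govern the optimum. The constant $\gamma_0$ has not been evaluated. The initial search is not claimed to be fast, and the low-degree bounds in [6] suggest that this difficulty is intrinsic.

## Appendix A: Matrices Computed From the Sources

### A. Definitions

Let $\Omega^0,\Omega^1,\Omega^2$ be independent standard Gaussian $d\times N$ matrices, with $S=T(\Omega^0)$ for an odd increasing $T$. Assumption 2) gives $\int_x^\infty f\le Cf(x)$ for $x\ge0$, so $T'(\omega)\le C(1+|\omega|)$. Since $T''=T'(\psi(T)T'-\omega)$, all derivatives of $T$ grow at most polynomially. Matrix positions are denoted by $e=(i,t)$.

An *entrywise polynomial* $\phi(S,\Omega^1,\Omega^2,\Gamma^1,\dots,\Gamma^n)$ is a polynomial in all arguments but the first. Its coefficients are smooth functions of the first argument with derivatives of polynomial growth. A *matrix polynomial* $\Psi(U^1,\dots,U^n)$ is a linear combination of words $N^{-l}U^{j_1}(U^{j_2})^T\cdots U^{j_{2l+1}}$. Scalar coefficients may depend on $N$, provided they converge.

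Let $\mathcal U_0$ and $\mathcal G_0$ be the smallest linear spaces with these properties.

- If $\Gamma^1,\dots,\Gamma^n\in\mathcal G_0$ with $n\ge0$, $\phi$ is jointly odd, and $\mathrm E\,\partial\phi/\partial\Gamma^j=0$ for all $j$, then $\phi(S,\Omega^1,\Omega^2,\Gamma)\in\mathcal U_0$.
- If $U^1,\dots,U^n\in\mathcal U_0$ and $\mathrm E\,\partial\Psi_e/\partial U^j_e=0$ for all $j$, then $\Psi(U)\in\mathcal G_0$.

Put $\mathcal A=\mathcal U_0+\mathcal G_0$ and

$$\|F\|_{\mathcal H}^2=\limsup\frac{\mathrm E\|F\|_F^2}{dN},\qquad\langle F,F'\rangle=\lim\frac{\mathrm E\,\mathrm{tr}(F^TF')}{dN}.$$

Sequences at distance zero are identified. A diagonal argument shows that this norm is complete. Let $\mathcal U,\mathcal G,\mathcal H$ be the closures of $\mathcal U_0,\mathcal G_0,\mathcal A$. An unmarked matrix norm is the operator norm.

A *spectral map* is a finite composition of linear combinations, maps $h[\cdot]$ with $h$ odd and Lipschitz, and products $h[F]h[F']^Th[F'']/N$ with $h$ also bounded. Such maps are Lipschitz in Frobenius norm, uniformly in $N$.

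*Lemma 1:* The space $\mathcal A$ is closed under odd entrywise polynomials and matrix polynomials. The inner product exists on $\mathcal H$, and $\mathcal H=\mathcal U\oplus\mathcal G$ orthogonally. Moreover:

1) If $\Gamma^j\in\mathcal G$ and $\phi$ is odd and Lipschitz, then $\phi(S,\Omega^1,\Omega^2,\Gamma)\in\mathcal U+\mathrm{span}\{\Gamma^j\}$. Inner products of such matrices are computed as if $(\Gamma^j_e)_j$ were centered Gaussian with covariance $\langle\Gamma^i,\Gamma^j\rangle$, independent of $\Omega_e=(\Omega^0_e,\Omega^1_e,\Omega^2_e)$.
2) If $U^j\in\mathcal U$ and $\Psi$ is a spectral map, then $\Psi(U)\in\mathcal G+\mathrm{span}\{U^j\}$. Inner products of such matrices are computed as if the vectors $(U^j_e)_j$ were independent over $e$ and centered Gaussian with covariance $\langle U^i,U^j\rangle$.
3) The rows of $F\in\mathcal H$ satisfy $d^{-1}\sum_i\mathrm E(|F_i|/\sqrt N-\|F\|_{\mathcal H})^2\to0$.

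Parts 1) and 2) also hold for polynomials with arguments in $\mathcal G_0$ and $\mathcal U_0$, respectively.

### B. Proof of Lemma 1

Write $Y\prec N^c$ if $\|Y\|_{L^q}=O(N^{c+\epsilon})$ for all finite $q$ and all $\epsilon>0$. Until Step 4, scalar coefficients need only be $\prec1$. Closure of $\mathcal A$ then follows by subtracting the linear terms that center the derivatives. All laws are invariant under row and column permutations, and $\mathrm EF=0$ on $\mathcal A$ by oddness.

*Step 1: Size bounds.* Every $F\in\mathcal A$ satisfies

$$F_e\prec1,\qquad\|F\|\prec\sqrt N,\qquad\|\nabla F\|\prec1,\tag{10}$$

where $\nabla F$ is the Jacobian with respect to $\Omega$. Inductively, the last bound follows from the chain rule. For the other two, use Pisier's inequality [23]: for convex $\Phi$ and an independent copy $\Omega'$,

$$\mathrm E\Phi(F-\mathrm EF)\le\mathrm E\Phi\left(\tfrac\pi2\nabla F\cdot\Omega'\right).$$

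Given $\Omega$, the matrix $\nabla F\cdot\Omega'$ is Gaussian with covariance at most $\|\nabla F\|^2I$. This proves (10). The same inequality shows that normalized traces of words and normalized row norms concentrate.

*Step 2: Operators.* Consider two types of linear operators on $\mathbb R^{d\times N}$.

- A *$K$-operator* is a linear combination of maps $\Delta\mapsto L_1\Delta L_2$ and $\Delta\mapsto L_1\Delta^TL_2$. Here $L_1,L_2$ are products of factors $F/\sqrt N$ and $F^T/\sqrt N$ with $F\in\mathcal A$. These operators form an algebra.
- A *$D$-operator* is entrywise multiplication by an even entrywise polynomial in elements of $\mathcal A$.

By (10), both types have norm $\prec1$. Uniformly over unit directions in $\Omega$, the derivative of a $K$-operator has norm $\prec N^{-1/2}$, and the derivative of the diagonal of a $D$-operator has Euclidean norm $\prec1$. Call an operator *centered* if its diagonal entries have mean zero.

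Let $J$ be any product of such operators. Then $\sum_{e'}J_{ee'}^2\prec1$. Each $e'\ne e$ has at least $d-1$ images under the permutations fixing $e$, so $\mathrm EJ_{ee'}^2\prec N^{-1}$. This entry is a polynomial of bounded degree in finitely many functions of each $\Omega_e$, all with finite moments. Its $L^q$ and $L^2$ norms are therefore comparable, by hypercontractivity [24, Sec. 3]. Hence $J_{ee'}\prec N^{-1/2}$ for $e'\ne e$.

For centered factors, this extends to the diagonal:

$$(K_1D_1K_2\cdots D_{n-1}K_n)_{ee'}\prec N^{-1/2}\quad\text{for all }e,e'.\tag{11}$$

Use induction on $n$, and differentiate a diagonal entry. Derivatives of the $K_l$ contribute $\prec N^{-1/2}$. The derivative $\dot D_l$ contributes

$$\sum_{e'}(K_1\cdots K_l)_{ee'}(\dot D_l)_{e'e'}(K_{l+1}\cdots K_n)_{e'e}.$$

This is $\prec N^{-1/2}$ by induction and the Cauchy–Schwarz inequality. By Pisier's inequality, it remains to bound the mean.

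The mean is zero for $n=1$. For $n\ge2$, cyclicity of the trace shows that it equals

$$\mathrm E\left[(D_1)_{ee}(K_2D_2\cdots K_nK_1)_{ee}\right].$$

Write $K_nK_1=K^\circ+cI$ with $K^\circ$ centered. Induction handles the term with $K^\circ$. The other term is zero if $n=2$, and otherwise contains the small factor $(K_2\cdots K_{n-1})_{ee}$. This proves (11).

*Step 3: Integration by parts.* Let $\Gamma\in\mathcal G_0$. Its total derivative with respect to any $U\in\mathcal U_0$ used in its construction is a sum of products (11). Hence $\partial\Gamma_e/\partial\Omega_e\prec N^{-1/2}$.

Also $\|\nabla^2\Gamma_e\|\prec N^{-1/2}$. To see this, write the Hessian as a sum over the operations in the construction. Each term is the second derivative of one operation, weighted by the total derivative of $\Gamma_e$ with respect to its output. For a matrix polynomial, the second derivative in unit directions has Frobenius norm $\prec N^{-1/2}$. For an entrywise polynomial it has $\ell^1$ norm $\prec1$, and the weights are $\prec N^{-1/2}$ by (11).

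Let $w=\int_0^\infty e^{-t}\mathsf P_t\nabla\Gamma_e\,dt$, where $\mathsf P_t$ is the Ornstein–Uhlenbeck semigroup. The Gaussian covariance identity gives $\mathrm E\Gamma_e\phi=\mathrm E\,w\cdot\nabla\phi$. The coordinates of $w$ at $e$ are $\prec N^{-1/2}$. The variable $w\cdot\nabla\Gamma^j_e$ has mean $\mathrm E\Gamma_e\Gamma^j_e$ and gradient $\prec N^{-1/2}$. Therefore, for every entrywise polynomial evaluated at $e$,

$$\mathrm E\Gamma_e\phi=\sum_j\mathrm E[\Gamma_e\Gamma_e^j]\,\mathrm E\frac{\partial\phi}{\partial\Gamma^j}+O(N^{-1/2+\epsilon}).\tag{12}$$

In particular, $\mathcal U_0\perp\mathcal G_0$. Apply this to a word $\Psi(U)$ minus its centering terms. For $U\in\mathcal U_0$ one obtains

$$\mathrm EU_e\Psi_e=\sum_j\mathrm E[U_eU^j_e]\,\mathrm E\frac{\partial\Psi_e}{\partial U^j_e}+O(N^{-1/2+\epsilon}).\tag{13}$$

*Step 4: Limits.* Relation (12) is the recursion for Gaussian moments. In (13), the left side is the expected normalized trace of a word. The mean derivative is a sum of expected products of normalized traces of shorter words, up to $\prec N^{-1}$. Since traces concentrate, (13) determines their limits from the covariances. Gaussian matrices satisfy the same recursion.

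Induction on the construction now shows that all covariances and centering constants converge. This proves the lemma for polynomials. It also shows that the singular value moments of $F/\sqrt N$, for $F\in\mathcal A$, converge to those of a compactly supported law.

*Step 5: Lipschitz maps.* In part 1), approximate $\phi$ by odd entrywise polynomials in $L^2$ of the limiting law. In part 2), proceed through the composition. Approximate each $h$ by odd polynomials in $L^6$ of the limiting singular value law, and use Hölder's inequality for products. The same polynomials serve for the Gaussian matrices.

Arguments in $\mathcal G$ or $\mathcal U$ may be taken linearly independent. They are handled by approximation and Lipschitz continuity. Part 3) passes to the closure by the triangle inequality. ∎

With probability tending to one, the singular values of $S/\sqrt N$ lie in $[(1-\sqrt\gamma)/2,3]$ [25]. On this event $S^\sharp=(SS^T/N)^{-1}S$ and $(SS^T/N)^{-1/2}S$ have the form $h[S]$ with $h$ smooth, bounded, and Lipschitz. These versions are used below. Truncating the singular values of $F\in\mathcal H$ at a growing level changes $F$ arbitrarily little. Hence part 2) also covers the operation $F\mapsto FP$.

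## Appendix B: The Gaussian Model

In this appendix only, $S$ is standard Gaussian and $U=S+\lambda^{-1/2}\Omega^1$. Let $Z$ be a function of $P$ with $ZZ^T=NI$ and $Z^TZ=NP$. Write $S=BZ$ and $UP=MZ$.

Then $M$ is $B$ plus independent Gaussian noise of entry variance $1/(\lambda N)$. Its symmetrized singular value law tends to $\mu_\lambda$ [26]. Given $(P,U)$, the density of $B$ is proportional to

$$|\det B|^{N-d}\exp\left(-\tfrac12Nk\|B\|_F^2+N\lambda\,\mathrm{tr}\,M^TB\right).\tag{14}$$

### A. Explicit Formulas

Let $\mathcal C=H-i\pi p$ be the boundary Cauchy transform of $\mu_\lambda$, and put $\omega=x-\sigma^2\mathcal C$. Subordination [22] and the Marchenko–Pastur equation give

$$(\omega^2-1+\gamma)\mathcal C=\omega(\gamma\mathcal C^2+1).$$

Substitution shows that $-k\omega$ solves (4). The three roots sum to $-(k+\lambda)x$, so the real root is $\zeta$ when $p(x)>0$. Also, $\mathcal C$ is bounded by $1/\sigma$ and continuous in $(x,\lambda)$. Since $2\int xH\,d\mu_\lambda=1$,

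$$k\xi=\zeta+\lambda x,\qquad\int x\xi\,d\mu_\lambda=1,\qquad\int x\zeta\,d\mu_\lambda=1-\gamma.$$

Express $B$ in the singular bases of $M$, so that $M=\mathrm{diag}(x_a)$. Let $Q$ be one of $B$, $B^{-T}$, and $B^{-1}B^{-T}$. Normalized traces converge and $\|Q\|$ is bounded with high probability. Hence $Q$ has a bounded *profile* $q$, defined by

$$\frac1d\sum_ah(x_a)Q_{aa}\to\int h(|x|)q(|x|)\,d\mu_\lambda(x)$$

for bounded piecewise continuous $h$.

*Lemma 2:* The three profiles are, respectively,

$$\xi,\qquad\alpha=\frac{\zeta}{1-\gamma},\qquad\beta=\frac{k-\lambda x\alpha}{1-\gamma}.$$

They satisfy $|\xi|\le2$ and $\beta\ge\max(\alpha^2,1/4)$.

*Proof:* For an odd polynomial $h$, integration by parts in the noise gives

$$\frac1d\mathrm E\sum_ah(x_a)(x_a-B_{aa})\to\sigma^2\iint\frac{h(x)-h(y)}{x-y}\,d\mu_\lambda d\mu_\lambda=2\sigma^2\int hH\,d\mu_\lambda.$$

This identifies the first profile. Integrate (14) by parts against constant fields, and against $B^{-T}\Theta$ with $\Theta$ constant. This gives

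$$(N-d)\,\mathrm E[B^{-T}|M]=N(k\,\mathrm E[B|M]-\lambda M),$$

$$(N-d-1)\,\mathrm E[B^{-1}B^{-T}|M]=N(kI-\lambda M^T\mathrm E[B^{-T}|M]),$$

which identify the other two. The inequalities follow from $\|B\|\to1+\sqrt\gamma<2$ and $(B^{-1}B^{-T})_{aa}\ge(B^{-1})_{aa}^2$. ∎

By (4),

$$(1-\gamma)^2(\beta-\alpha^2)=k(1-\gamma-\xi\zeta)=\frac{\gamma k\zeta}{\lambda(\zeta+kx)}.$$

Thus $\zeta(\zeta+kx)\ge0$. Since $\int\xi\zeta\,d\mu_\lambda=1-km_{\rm m}$, it follows that

$$km_{\rm m}=\gamma+\frac\gamma\lambda\int\frac{\zeta}{\zeta+kx}\,d\mu_\lambda\ge\gamma,\tag{15}$$

$$L(\lambda)=1-\int\frac{\alpha^2}{\beta}\,d\mu_\lambda=\min_h\int(1-2h\alpha+h^2\beta)\,d\mu_\lambda.\tag{16}$$

The minimizer is $h_\lambda=\alpha/\beta$. The Cauchy–Schwarz inequality gives $m_{\rm m}\le\sigma^2/(1+\sigma^2)<1/k$, so $R(\lambda)>0$.

For $\lambda\le1$, use $|\xi|\le2$ and $|x|\le2+2\sigma$ in the identity $\gamma\zeta=\lambda(\zeta+kx)(1-\gamma-\xi\zeta)$. This gives

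$$|\zeta|+|\xi|\le C\sqrt\lambda/\gamma\tag{17}$$

with an absolute constant $C$. Hence $m_{\rm m}$, $R$, and $L$ are continuous on $[0,\infty)$.

### B. Residuals Are Divergences

Let $K_S\Delta=\Delta S^TS/N$. Consider $K$-operators that are polynomial in $(S,U)$ and have the form $K=K'K_S$. The rows of $K$ are vector fields along which $P$ is constant. Their divergences for the law of $S$ given $U$ form the matrix

$$\delta^{\rm G}(K)_e=\sum_{e'}\left[K_{ee'}(kS-\lambda U)_{e'}-\frac{\partial K_{ee'}}{\partial S_{e'}}\right].\tag{18}$$

Let $\mathcal N^{\rm G}$ be the closure of these matrices in $\|\cdot\|_{\mathcal H}$.

*Lemma 3:* For each $Q$ above and every bounded continuous $h$, the matrix with coordinates $\mathrm{diag}(h(x_a))\,[Q-\mathrm{diag}(q(x_a))]$ lies in $\mathcal N^{\rm G}$. In particular,

$$S-\xi[UP]\in\mathcal N^{\rm G},\qquad S^\sharp-h_\lambda[UP]\,S^{\sharp T}S^\sharp/N\in\mathcal N^{\rm G}.\tag{19}$$

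*Proof:* First, $K$ may also contain the factors $P$ and $S^\sharp$. On an event of probability $1-O(e^{-cN})$, they are smooth spectral functions of $S$. Approximate these functions, with their first derivatives, by polynomials. The divergences converge by the Gaussian inequality

$$\mathrm E\|\delta^{\rm G}(K)\|_F^2\le C\,\mathrm E\left(\|K\|_{HS}^2+\|\partial K\|_{HS}^2\right),$$

because an error $\epsilon$ in $C^1$ contributes $O(\epsilon^2dN)$ on the right.

Next, $K$ may contain bounded piecewise continuous spectral functions of $UP$. These are constant along the vector fields, so no derivative falls on them. Polynomial approximation in the spaces $L^n(\mu_\lambda)$, $n<\infty$, therefore suffices. For all these fields, (18) is the divergence for (14).

The idea is to rotate $B$ in ways that almost preserve $M$. Fix $\theta>0$, and divide the positive axis into intervals of length $\epsilon$. Keep those whose limiting share of the $x_a$ is at least $\theta\epsilon$. The discarded share is $O(\theta)$. Let $E_j$ be the coordinate projections of the kept intervals, $d_j$ their ranks, and $E=\sum_jE_j$.

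For $a<b$ in block $j$, let $Y=e_ae_b^T-e_be_a^T$. The flow $\dot B=[Y,B]$ preserves volume, $\det B$, and $\|B\|_F$, and it gives $\dot Q=[Y,Q]$. Moreover,

$$\mathrm{tr}(M[Y,B])=(x_a-x_b)(B_{ab}+B_{ba}).$$

For a test matrix $\Theta$, take the field

$$\sum_jd_j^{-1}\sum_{a<b\text{ in block }j}\mathrm{tr}(\Theta^T[Y,Q])\,[Y,B].$$

It equals $[Y_\Theta,B]$, where $Y_\Theta=\sum_jd_j^{-1}E_j(W-W^T)E_j$ and $W=\Theta Q^T-Q^T\Theta$. As $d_j/N$ converges, it comes from an operator of the permitted kind. Its divergence is the scalar product of $\Theta$ with

$$-\sum_jd_j^{-1}\sum_{a<b}[Y,[Y,Q]]+[\hat Y,Q],\tag{20}$$

where $\hat Y$ is block diagonal with entries $\hat Y_{ab}=-(N\lambda/d_j)(x_a-x_b)(B_{ab}+B_{ba})$.

Within block $j$,

$$\sum Y^2=-(d_j-1)E_j,\qquad\sum YQY=E_jQ^TE_j-\mathrm{tr}(E_jQ)E_j.$$

The first term of (20) is therefore

$$EQ+QE-2\sum_j\frac{\mathrm{tr}(E_jQ)}{d_j}E_j+O(1/d).$$

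As $N\to\infty$ and then $\epsilon\to0$, this approaches $2[Q-\mathrm{diag}(q(x_a))]$ up to $O(\sqrt\theta)$ in normalized Frobenius norm.

For the second term,

$$|\hat Y_{ab}|\le\frac C\theta\,\frac{|x_a-x_b|}{\epsilon}\,\mathbf 1\{|x_a-x_b|\le\epsilon\}\,|B_{ab}+B_{ba}|.$$

For any $u\ge0$, the sum of $(u/\epsilon)^2\mathbf 1\{u\le\epsilon\}$ over dyadic $\epsilon$ is at most $4/3$. The limits of $\|\hat Y\|_F^2/d$, which exist as limits of normalized traces, are thus summable over dyadic $\epsilon$. So they tend to zero.

Now let $\theta\to0$. Replacing $\Theta$ by $\mathrm{diag}(h(x_a))\Theta$ inserts the factor $h$. Finally, (19) follows from Lemma 2 and $\alpha-h_\lambda\beta=0$. ∎

## Appendix C: Proof of Theorem 1

The entries of $S$ again have density $f$. All operators in this appendix are functions of $S$ alone.

### A. Generalized Scores

For an operator $J$ define

$$\delta(J)_e=\sum_{e'}\left[J_{ee'}\psi(S_{e'})-\frac{\partial J_{ee'}}{\partial S_{e'}}\right].$$

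For a scalar function $\Phi$, integration by parts gives

$$\mathrm E[\Phi(S)\,\delta(J)]=\mathrm E[J\nabla_S\Phi].\tag{21}$$

Let $\mathcal J_K$ and $\mathcal J_D$ be the smallest linear spaces with these properties.

- $\mathcal J_K$ contains $KK_S$ for every $K$-operator $K$, and $KJ$ for centered $K$ and $J\in\mathcal J_D$.
- $\mathcal J_D$ contains $DJ$ for centered $D$ and $J\in\mathcal J_K$.

Put $\mathcal J=\mathcal J_K+\mathcal J_D$, and let $\mathcal N$ be the closure of $\delta(\mathcal J)$. Every $J\in\mathcal J$ ends with the factor $K_S$, so $J\nabla_S\Phi=0$ when $\Phi$ is a smooth function of $P$. By density, any bounded measurable function of $P$ may be treated as a constant in (21).

Write $\Xi=\Omega^1$, and let $\partial_\Xi$ denote the derivative with respect to $S$ in direction $\Xi$. Then

$$\langle\delta(J),F\rangle=\langle J\Xi,\partial_\Xi F\rangle,\qquad\delta(J'J)=J'\delta(J)-\mathrm E_\Xi[(\partial_\Xi J')J\Xi].\tag{22}$$

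For $U\in\mathcal U_0$ and $\Gamma\in\mathcal G_0$ depending only on $S$, induction gives

$$\begin{gathered}\partial_\Xi U\in\mathcal U_0,\qquad\partial_\Xi\Gamma\in\mathcal G_0,\\ J\Xi\in\mathbb R\,\Xi+\mathcal G_0\ \ (J\in\mathcal J_K),\qquad J\Xi\in\mathcal U_0,\ J\Xi\perp\Xi\ \ (J\in\mathcal J_D).\end{gathered}\tag{23}$$

Indeed, each derivative that must have mean zero is either centered by construction or odd in $\Xi$. The last orthogonality follows from Lemma 1, part 1).

*Lemma 4:* For $J\in\mathcal J$, the matrix $\delta(J)$ equals in $\mathcal H$ an element of $\mathcal A$ depending only on $S$. Moreover:

1) $\delta(\mathcal J_K)\subset\mathbb R\psi(S)+\mathcal G_0$, while $\delta(\mathcal J_D)\subset\mathcal U_0$ is orthogonal to $S$.
2) If $\psi(S)+\Gamma\in\delta(\mathcal J_K)$ and $\rho=\|\Gamma\|_{\mathcal H}^2$, then every even entrywise polynomial $\phi(S,\Gamma)$ satisfies
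$$\phi\cdot(\psi(S)+\Gamma)-\partial_s\phi-\rho\,\partial_\Gamma\phi\in\mathcal N.\tag{24}$$
3) Let $V\in\psi(S)+\delta(\mathcal J_D)$ have $\|V\|_{\mathcal H}^2=k=1+\lambda>1$, and put $U=(kS-V)/\lambda$. Then the two residuals (19) lie in $\mathcal N$.

*Proof:* We first evaluate the last term of (22) in two cases.

Suppose that $J'=\phi(S,\Gamma^1,\dots,\Gamma^n)$ is a $D$-operator and $J\in\mathcal J_K$. The term contains entrywise products of $J\Xi$ with $\Xi$ or $\partial_\Xi\Gamma^j$. Under $\mathrm E_\Xi$, each product may be replaced by the corresponding inner product. To check this, write the squared error as a product of two copies, one using $\Omega^1$ and the other $\Omega^2$. By (23) and Lemma 1, part 1), the two pairs of factors are asymptotically Gaussian, independent of each other and of $(S_e,\Gamma^j_e)$. The error therefore vanishes, and

$$\delta(\phi J)=\phi\,\delta(J)-\langle\delta(J),S\rangle\partial_s\phi-\sum_j\langle\delta(J),\Gamma^j\rangle\partial_j\phi.\tag{25}$$

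Suppose next that $J'=K(U^1,\dots,U^n)$ with $U^j\in\mathcal U_0$, and $J\in\mathbb RI+\mathcal J_D$. The term is a sum of words containing $J\Xi$ and one $\partial_\Xi U^j$, both in $\mathcal U_0$. Use two copies again. The two pairs and the family $(U^j)$ are mutually orthogonal, so Lemma 1, part 2), treats them as independent Gaussian families. Thus

$$\delta(KJ)_e=(K\delta(J))_e-\sum_j\langle\delta(J),U^j\rangle\sum_{e'}\frac{\partial K_{ee'}}{\partial U^j_{e'}}.\tag{26}$$

The last sum consists of words multiplied by normalized traces or by $1/N$. It is a matrix polynomial in the limit.

Since $\delta(I)=\psi(S)$, relations (25) and (26) prove the first assertion by induction.

If $J\in\mathcal J_K$ and $J\Xi\in a\Xi+\mathcal G_0$, then (22) and (23) give $\langle\delta(J),U\rangle=a\langle\psi(S),U\rangle$ for every $U\in\mathcal U_0$ depending only on $S$. If $J\in\mathcal J_D$, they give $\langle\delta(J),\Gamma\rangle=\langle\delta(J),S\rangle=0$. This proves part 1).

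Part 2) is (25), because $\phi J\in\mathcal J$ and $\langle\psi(S),S\rangle=1$.

In part 3), $V=\delta(J)$ with $J\in I+\mathcal J_D$. One has

$$\langle V,S\rangle=\langle U,S\rangle=1,\qquad\langle V,U\rangle=0,\qquad\|U-S\|_{\mathcal H}^2=1/\lambda.$$

For $K=K'K_S$ polynomial in $(S,U)$, splitting $K$ into a centered part and a scalar shows that $KJ\in\mathcal J$. By (26), $\delta(KJ)$ is the same polynomial in $(S,U)$ as (18). Lemma 1, part 2), transfers the approximations of Lemma 3 from the Gaussian model. ∎

### B. The Scalar Equation

Consider the affine sets

$$\mathbb A=\{\Gamma\in\mathcal G_0:\psi(S)+\Gamma\in\delta(\mathcal J_K)\},\qquad\mathbb B=\psi(S)+\delta(\mathcal J_D).$$

The first is nonempty, as $J=K_S/\gamma$ shows. Let $\bar\Gamma$ and $\bar V$ be the elements of least norm in their closures. Put

$$\bar\rho=\|\bar\Gamma\|_{\mathcal H}^2,\qquad\bar k=1+\bar\lambda=\|\bar V\|_{\mathcal H}^2\in[1,\kappa].$$

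Minimality gives $\langle\bar\Gamma,\Gamma\rangle=a\bar\rho$ whenever $a\psi(S)+\Gamma\in\delta(\mathcal J_K)$. It also gives $\bar V\perp\delta(\mathcal J_D)$ and $\langle\bar V,\psi(S)\rangle=\bar k$. By Lemma 4, part 1), both $\bar\rho S-\bar\Gamma$ and $\bar kS-\bar V$ are therefore orthogonal to $\mathcal N$. Hence

$$\bar F=S-\frac{\bar V+\bar\Gamma}{\bar k+\bar\rho}\perp\mathcal N,\qquad\|S-\bar F\|_{\mathcal H}^2=\frac1{1+\bar\lambda+\bar\rho}.\tag{27}$$

This error can be bounded below in two ways.

First take $\Gamma\in\mathbb A$ with squared norm $\rho$. Project $\bar F$ onto the closed span of the odd entrywise polynomials in $(S,\Gamma)$. By Lemma 1, the projection is a function of independent variables $s\sim f$ and $y\sim\mathcal N(0,\rho)$. Expression (24) is the adjoint of $\partial_s+\rho\partial_y$ applied to $\phi$. Orthogonality to it holds for odd $\phi$ by parity. It extends by Taylor expansion to $\phi=\phi_0(s)e^{iuy}$ with $\phi_0$ smooth and compactly supported.

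The projection thus has zero distributional derivative in direction $(1,\rho)$, so it is a function of $\rho s-y$. Consequently, $\|S-\bar F\|_{\mathcal H}^2\ge m_{\rm s}(\rho)$. Letting $\rho\to\bar\rho$ gives $\bar\lambda\le\Lambda(\bar\rho)$.

Next call $\lambda>0$ *available* if $1+\lambda=\|V\|_{\mathcal H}^2$ for some $V\in\mathbb B$. Since $\mathbb B$ is convex and contains $\psi(S)$, the available values are dense in $[\bar\lambda,\kappa-1]$. For such $\lambda$, the residual $\Delta=S-\xi[UP]$ lies in $\mathcal N$. Lemmas 1 and 2 give $\langle S,\Delta\rangle=\|\Delta\|_{\mathcal H}^2=m_{\rm m}(\lambda)$. By the Cauchy–Schwarz inequality, $\|S-\bar F\|_{\mathcal H}^2\ge m_{\rm m}(\lambda)$. Letting $\lambda\to\bar\lambda$ gives $\bar\rho\le R(\bar\lambda)$.

By (2), $\bar\lambda\le\Lambda(R(\bar\lambda))$. The function $\Lambda\circ R$ is continuous and at most $\kappa-1$, so it has a fixed point in $[\bar\lambda,\kappa-1]$. Hence $\bar\lambda\le\lambda_*$, and $\lambda_*$ is a limit of available values.

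### C. Application to an Estimator

Let $F_0$ be the output of the estimator, with its nonzero rows scaled to norm $\sqrt N$. Given any randomization, it is a function of $P$. Put

$$\ell(F)=\frac1d\|FS^{\sharp T}/N-I\|_F^2.$$

On the singular value event at the end of Appendix A, $\mathrm{err}(G)=\min_\Pi\ell(\Pi F_0)$, and the optimal $\Pi$ has entries in $[-3,3]$. Restricting these entries to multiples of $1/d$ costs $o(1)$ and leaves $e^{O(d\log d)}$ candidates.

The best $\Pi$ depends on $S$, so its choice must be smoothed. Draw $\Pi$ from the candidates with probability

$$\pi(\Pi|S)\propto\exp\{-N^{5/4}\ell(\Pi F_0)\},$$

and set $F=\Pi F_0$. Then $\mathrm E\ell(F)\le\mathrm E\,\mathrm{err}(G)+o(1)$.

For fixed $F$ with $\|F\|_F\le3\sqrt{dN}$, the gradient of $\ell$ with respect to $S$ has norm $O(N^{-1/2})$. With $F_0$ held fixed, therefore, $|\nabla_S\log\pi|=O(N^{3/4})$. By (21), for $J\in\mathcal J$,

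$$|\mathrm E\,\mathrm{tr}(F^T\delta(J))|\le C\sqrt{dN}\,N^{3/4}\,\mathrm E\|J\|=o(dN).$$

Thus $\langle F,\Delta\rangle=0$ for every $\Delta\in\mathcal N$.

For available $\lambda$, put $F_\lambda=h_\lambda[UP]$ and $\Delta=S^\sharp-F_\lambda S^{\sharp T}S^\sharp/N$. Then $\Delta\in\mathcal N$ by Lemma 4. Convexity of $\ell$ gives

$$\ell(F)\ge\ell(F_\lambda)-\frac2{dN}\mathrm{tr}\left((F-F_\lambda)^T\Delta\right).$$

By Lemmas 1 and 2 and (16), $\mathrm E\ell(F_\lambda)\to L(\lambda)$ and $\langle F_\lambda,\Delta\rangle=\int h_\lambda(\alpha-h_\lambda\beta)\,d\mu_\lambda=0$. Hence $\liminf\mathrm E\,\mathrm{err}(G)\ge L(\lambda)$. Let $\lambda\to\lambda_*$. ∎

## Appendix D: Proof of Theorem 2

Constants in this appendix do not depend on $\gamma$.

### A. The Scalar Equation for Small $\gamma$

Fix a compact interval $I\subset(0,\infty)$ with $\kappa-1$ in its interior. For $\lambda\in I$, the support of $\mu_\lambda$ lies within $O(\sqrt\gamma)$ of $\pm1$.

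At $\gamma=0$ and $x=1$, the roots of (4) are $1,-k,-k$. The simple root stays real under perturbation, so it is $\zeta$. By the implicit function theorem it is smooth in $(x,\lambda,\gamma)$. In particular, $\xi$ and $h_\lambda$ extend from the support to bounded odd Lipschitz functions. These extensions are used in the estimator.

The law $\mu_\lambda$ is Lipschitz in $\lambda$ for the Wasserstein distance, as is seen by using the same noise matrix for all $\lambda$. By (15), $m_{\rm m}$ and its Lipschitz constant on $I$ are $O(\gamma)$. The same holds for $1/R=m_{\rm m}/(1-km_{\rm m})$.

Let $c=\sup|\psi'|$ and $\rho>2c$. The Cramér–Rao and Brascamp–Lieb inequalities place the scalar posterior variance in $[1/(\rho+c),1/(\rho-c)]$. Hence the posterior mean is Lipschitz, and (2) gives $\Lambda'(\rho)\le C/\rho^2$.

It follows that $\Lambda\circ R$ maps $I$ to within $O(\gamma)$ of $\kappa-1$, with Lipschitz constant $O(\gamma)$. For small $\gamma$, its iterates from any point of $I$ converge to its only fixed point in $I$. No fixed point exceeds $\kappa-1$, so this point is $\lambda_*$.

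### B. The Initial Search

Choose a smooth, odd, compactly supported $g$ with

$$\mathrm Eg'(s)=\mathrm Es^2g'(s)=0,\qquad\mathrm Esg(s)=1.$$

By integration by parts, this is possible unless $s$ is a linear combination of $\psi(s)$ and $s^2\psi(s)-2s$. In that case $\psi$ would be linear or would vanish at infinity, and both are excluded.

Standard net and Bernstein bounds [27] show that the following hold together with probability tending to one. For all rows $S_i$,

$$\|SS^T/N-I\|+\|S\,\mathrm{diag}(g'(S_i))S^T/N\|+|Sg(S_i)^T/N-e_i|\le C\sqrt\gamma.$$

For fixed $\epsilon\in(0,1)$, every submatrix of at most $\epsilon N$ columns has squared norm at most $CN(\gamma+\epsilon\log(3/\epsilon))$.

If $|y-S_i|\le\epsilon\sqrt N$, at most $\epsilon N$ coordinates of $y-S_i$ exceed $\sqrt\epsilon$ in magnitude. Treat these coordinates separately. Taking first $\epsilon$ and then $\gamma$ small gives $\|P\,\mathrm{diag}(g'(y))P\|\le1/4$ throughout these balls. Also, $|g(S_i)P-S_i|\le C\sqrt{\gamma N}$.

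Let $\theta=1+O(\sqrt\gamma)$ be the constant chosen in the next subsection. The map

$$y\mapsto g(y)P/\theta\tag{28}$$

contracts each ball by the factor $1/2$. Its fixed point $Y_i$ there satisfies $|Y_i-S_i|\le C\sqrt{\gamma N}$.

These fixed points can be recognized from $P$. Let $\varphi$ be the characteristic function of $s$. For some even $n\ge4$ and $c_n\ne0$,

$$\log\varphi(u)=-u^2/2+c_nu^n+O(u^{n+2}).$$

Fix a small $u>0$. Accept a fixed point $y$ of (28) if

$$\left||y|^2/N-1\right|\le\gamma^{1/4},\qquad\Big|N^{-1}\sum_t\cos(uy_t)-\varphi(u)\Big|\le\gamma^{1/4}.$$

Symmetrization, contraction, and bounded differences give, with probability tending to one,

$$\sup_{|w|\le2}\Big|N^{-1}\sum_t\cos(u(w^TS)_t)-\prod_j\varphi(uw_j)\Big|\le C\sqrt\gamma.$$

So every $\pm Y_i$ is accepted when $\gamma$ is small. Conversely, an accepted $y=w^TS$ satisfies

$$\left||w|^2-1\right|\le C\gamma^{1/4},\qquad\Big|\sum_jw_j^n-1\Big|\le Cu^2+Cu^{-n}\gamma^{1/4}.$$

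For $u$ and then $\gamma$ small, $y$ lies within $\epsilon\sqrt N$ of some $\pm S_i$, and hence equals $\pm Y_i$. The matrix $Y$ with rows $Y_i$ is thus determined by $P$ up to a signed permutation. On the exceptional event, set $Y=0$.

### C. The Starting Matrix

We construct $U\in\mathcal U$ and a constant $a$ such that, with $b=\langle U,S\rangle$,

$$\hat Y=UP/b,\qquad U=g(\hat Y)-a\hat Y.\tag{29}$$

For $U\in\mathcal U$ with $\|U-g(S)\|_{\mathcal H}\le1/2$, put $\chi=\gamma/b$ and

$$r=UP/b-\chi U=(1-\gamma)S+(U/b-S)(P-\gamma I).$$

By Lemma 1, part 2), multiplication by $P-\gamma I$ maps $\mathcal U\cap S^\perp$ into $\mathcal G$ and multiplies norms by $\sqrt{\gamma(1-\gamma)}$. Hence $(r,\chi)$ is within $O(\sqrt\gamma)$ of $(S,0)$, and its Lipschitz constant in $U$ is $O(\sqrt\gamma)$.

For $|a|\le1$, solve $y=r+\chi(g(y)-ay)$ entrywise and put $U'=g(y)-ay$. Choose $a$ so that, under the limiting entry law,

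$$\mathrm E\frac{dU'}{dr}=\mathrm E\frac{g'(y)-a}{1-\chi(g'(y)-a)}=0.$$

This expectation has derivative $-1+O(\gamma)$ in $a$. The solution $a$, and hence $U'$, is therefore Lipschitz in $(r,\chi)$. At $(S,0)$ it gives $a=0$ and $U'=g(S)$. Lemma 1, part 1), and Gaussian integration by parts give $U'\in\mathcal U$.

For small $\gamma$, the map $U\mapsto U'$ is a contraction of the ball. Its fixed point satisfies (29) and lies within $O(\sqrt\gamma)$ of $g(S)$. Set $\theta=a+b$. Then $g(\hat Y)P=\theta\hat Y$ in $\mathcal H$.

By Lemma 1, part 3), projecting the rows of $\hat Y$ onto the balls around the $S_i$ does not change $\hat Y$ in $\mathcal H$. The contraction property of (28) gives $\|\hat Y-Y\|_{\mathcal H}\le\frac12\|\hat Y-Y\|_{\mathcal H}$. Hence $\hat Y=Y$.

Define $U_0=(g(Y)-aY)/b$ and $\lambda_0=\|U_0-S\|_{\mathcal H}^{-2}$. The constants $a,b,\lambda_0$ depend only on $f$, $g$, and $\gamma$. One has $U_0\in\mathcal U$ and $\langle U_0,S\rangle=1$. As $\gamma\to0$, $\lambda_0\to1/(\mathrm Eg^2(s)-1)\in(0,\infty)$. Choose $I$ to contain this limit in its interior.

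### D. The Iteration

Suppose that $U_j\in\mathcal U$, $\langle U_j,S\rangle=1$, and $\|U_j-S\|_{\mathcal H}^2=1/\lambda_j$. For $F=\xi[U_jP]$, Lemmas 1 and 2 give

$$\langle F,S\rangle=\|F\|_{\mathcal H}^2=1-m_{\rm m}(\lambda_j),\qquad\langle F,U_j\rangle=1.$$

By (7), $r_j-S$ is orthogonal to $S$ and $U_j$ and has squared norm $1/\rho_j$. It therefore lies in $\mathcal G$.

For $F=\eta_j(r_j)$, Lemma 1, part 1), now gives

$$\langle F,S\rangle=\|F\|_{\mathcal H}^2=1-m_{\rm s}(\rho_j),\qquad\langle F,r_j\rangle=1.$$

By (8), $U_{j+1}$ is orthogonal to $r_j-S$, so it lies in $\mathcal U$. It also satisfies $\langle U_{j+1},S\rangle=1$ and $\|U_{j+1}-S\|_{\mathcal H}^2=1/\lambda_{j+1}$. This completes the induction.

By (16), $\mathrm E\ell(h_{\lambda_n}[U_nP])\to L(\lambda_n)$. All steps commute with signed row permutations, and the output has its rows in the row space of $X$. It is thus the output of an equivariant estimator with $\limsup\mathrm E\,\mathrm{err}(G)\le L(\lambda_n)$.

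Since $\lambda_n\to\lambda_*$, let $n$ grow sufficiently slowly with $N$. Theorem 1 supplies the matching lower bound. ∎

## Appendix E: Proof of Corollary 1

Part 1) is trivial if $\lambda_*=0$. Otherwise, $\beta\ge\alpha^2$ means that $\zeta^2\le k(1-\gamma)-\lambda x\zeta$. Integration gives $\int\zeta^2d\mu_\lambda\le1-\gamma$, and hence

$$\int\zeta(\zeta+kx)\,d\mu_\lambda\le(k+1)(1-\gamma).$$

Jensen's inequality in (5) proves (9).

For part 2), Appendix D-A does not use the additional tail assumption. It gives $\lambda_*\to\kappa-1$, while $|x|\to1$ and $\zeta(x)-\mathrm{sign}(x)\to0$ uniformly on the support. Insert these limits in (5).

For part 3), suppose that $\lambda>0$ solves (6) with $\gamma\ge1/2$. By (15), $\rho=R(\lambda)\le\kappa(1-\gamma)/\gamma$, which tends to zero as $\gamma\to1$. Since $\Lambda(0)=\Lambda'(0)=0$, one has $\lambda=o(\rho)$. But (17) gives $m_{\rm m}(\lambda)\ge1-C\lambda$, and so $\rho\le C'\lambda$. These relations are incompatible for $\gamma$ near one. Hence $\lambda_*=0$ and $L(\lambda_*)=1$. ∎
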